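\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\REQUIRE}{\State{\textbf{Input:\ }}}
\newcommand{\ENSURE}{\State{\textbf{Output:\ }}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Kernel Ridge Regression in Nuclear-Norm Time Using Nested Anchor Sets for Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
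This paper turns any routine that multiplies by submatrices of a kernel matrix into a high-accuracy solver for kernel ridge regression. The preconditioner consists of nested sets of anchor points, and it is built and applied by that routine alone. No matrix is factored, and the kernel need not be close to low rank. For every positive semidefinite $K$ and ridge $\beta>0$, the $i$th data point takes part in $[(I+K/\beta)^{1/2}]_{ii}$ products in expectation, up to logarithmic factors. With linear-time summation, the running time is thus nearly linear in $\sum_j\sqrt{1+\lambda_j/\beta}$, and the memory is nearly linear in the number of points. This running time can itself be estimated from the dataset at the cost of polylogarithmically many products. For the linear kernel, the method gives a sparse ridge regression solver whose cost is governed by the nuclear norm. It also approximates every unitarily invariant norm of an arbitrary matrix, to any fixed relative accuracy, in time nearly linear in the number of nonzero entries.
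\end{abstract}

\section{Introduction}
Kernel ridge regression (KRR) fits labels $y_1,\ldots,y_n$ at points $x_1,\ldots,x_n$ by a function $\sum_j\alpha_jk(x_j,\cdot)$, where $k$ is a positive semidefinite kernel. With $K_{ij}=k(x_i,x_j)$ and a ridge parameter $\beta>0$, the coefficients satisfy
\begin{equation}
\label{eq:krr}
(K+\beta I)\alpha=y.
\end{equation}
For many kernels, $K$ can be applied to a vector in nearly linear time by a fast summation method. This does not by itself give a fast solver. The largest eigenvalue $\lambda_1$ of $K$ is often of order $n$, and the standard bound on the number of conjugate gradient (CG) iterations is proportional to $\sqrt{1+\lambda_1/\beta}$.

Shabat, Choshen, Ben Or and Carmel \cite{shabat} observed that a Nystr\"om preconditioner is made of submatrices of $K$, so the summation routine can apply it as well. Their method takes $\Oh(nl^2+nt)$ operations for about $l$ anchor points and $t$ iterations. The term $nl^2$ comes from the dense factorizations that select the anchors and invert the anchor system. When many eigenvalues exceed $\beta$, as happens for a narrow bandwidth or a rough kernel, either $l$ or $t$ is large and the speed of the summation is lost.

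Here the idea of \cite{shabat} is extended to the entire computation. The anchor system is handled by a smaller set of anchors, recursively, and the anchors are selected by the summation routine too. The cost then depends on the \emph{mean} of the numbers $\sqrt{1+\lambda_j/\beta}$ instead of their maximum.

\subsection{Related work}
Many preconditioners for Eq.~\ref{eq:krr} use one low rank approximation \cite{avron,diaz,shabat}. Its rank is tied to the effective dimension of $K$, and its cost is superlinear in that rank. Srinivasan et al.\ \cite{srinivasan} keep fast summation by preconditioning with the same kernel and a larger ridge. Geometric factorizations such as \cite{schafer} run in nearly linear time even without a ridge, under assumptions on the kernel and the points. If only full matrix-vector products are available, CG is optimal up to a constant in the worst case over matrices with a given condition number \cite{dem}.

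Randomized iterations visit different points at different rates. Up to logarithms, accelerated coordinate descent \cite{allenzhu,nesterov} visits point $i$ about $\sqrt{1+K_{ii}/\beta}$ times. For regression, Agarwal et al.\ \cite{agarwal} reduce the rate by the square root of the leverage score of the point. These methods preserve sparsity, but a single large eigenvalue can make all the rates large.

The closest work is by Derezi\'nski and Sidford \cite{ds}, following \cite{dmy}. They precondition recursively with sketches of decreasing size and increasing ridge, and obtain running times that depend on averages of the spectrum. Their bounds are aimed at dense matrices and always contain the square of the dimension. For example, they approximate the nuclear norm of $X\in\mathbb{R}^{n\times d}$ in time $\tO(\nnz(X)+d^2)$, improving on \cite{mnsuw}. Kelner's sparse solver \cite{kelner} depends only logarithmically on the conditioning, at a cost of the number of nonzeros times the dimension.

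Several tools below are borrowed. The step between levels is a scaled Newton iteration for the inverse \cite{pan}, used as in algebraic multilevel iteration \cite{amli}. Estimating leverage scores along a decreasing sequence of ridges appears in \cite{kapralov,bless}, repeated halving in \cite{cohen,musco}, and the diagonal estimator in \cite{bekas}. Recovering a spectrum from shifted solves follows \cite{mnsuw}.

\subsection{Contributions}
The main result, Theorem \ref{th:main}, solves Eq.~\ref{eq:krr} to any accuracy using products with principal submatrices of $K$. Up to logarithmic factors, and including the construction of the preconditioner, point $i$ takes part in
\begin{equation}
\label{eq:rho}
\rho_i=\big[(I+K/\beta)^{1/2}\big]_{ii}
\end{equation}
of them. Coordinate descent pays the square root of the diagonal, whereas this is the diagonal of the square root. It is never larger, and it can be smaller by a factor of $\sqrt n$. With linear-time summation, every system with $\lambda_j=\Oh(\beta n^2/j^2)$ is solved in nearly linear time, although it may have full numerical rank and condition number $n^2$.

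Two features make this possible. The recursion makes exactly two calls whenever the ridge is multiplied by four, and it never solves an inner system accurately, so no overhead accumulates over the levels. Also, anchor selection needs only rough additive estimates, which the levels already built can supply.

The second result, Theorem \ref{th:spectrum}, estimates the spectrum of $K^{1/2}$, and hence the running time for every $\beta$, with no dependence on the conditioning. For sparse matrices it removes the $d^2$ term from the nuclear norm algorithm of \cite{ds}, and it covers all unitarily invariant norms at once (Corollary \ref{cor:norms}).

\section{Preliminaries}
\subsection{Notation}
The matrix $K\in\mathbb{R}^{n\times n}$ is positive semidefinite, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$. Its square root $F=K^{1/2}$ appears only in the analysis. We write $A\le B$ when $B-A$ is positive semidefinite, $\Vert\cdot\Vert$ for the Euclidean and spectral norms, and $\Vert v\Vert_A^2=v^TAv$. The principal submatrix on an index set $S$ is $K_{SS}$. The nuclear norm $\Vert X\Vert_*$ is the sum of the singular values of $X$.

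Running time counts operations on real numbers. For an accuracy $\eps$ and a failure probability $\delta$, both in $(0,1/2]$, put
\[
N=\frac{n}{\eps\delta}\Big(2+\frac{\tr K}{\beta}\Big).
\]
The notation $\tO$ hides a fixed power of $\log N$.

\subsection{Ridge Leverage Scores and Random Signs}
For $\mu>0$, the ridge leverage scores and the effective dimension are
\[
\tau_i(\mu)=[K(K+\mu I)^{-1}]_{ii},\qquad d_{\rm eff}(\mu)=\sum_i\tau_i(\mu).
\]
Sampling will be analyzed with the following bound. Its scalar case is Hoeffding's inequality.
\begin{lemma}[{\cite[Theorem 4.1]{tropp}}]
\label{lem:tropp}
Let $X_i$ be fixed symmetric $n\times n$ matrices with $\Vert\sum_iX_i^2\Vert\le v$, and let $g_i$ be independent uniform signs. Then $\Pr(\Vert\sum_ig_iX_i\Vert\ge u)\le2n\,e^{-u^2/(2v)}$.
\end{lemma}

\subsection{Fast Summation}
\begin{definition}
\label{def:sum}
A summation routine for $K$, with known costs $t_1,\ldots,t_n\ge1$, takes a set $S$ and a vector $v\in\mathbb{R}^S$ and returns $K_{SS}v$ in at most $\sum_{i\in S}t_i$ operations. Such a call is a product, and the points of $S$ take part in it. We write $T=\sum_it_i$.
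\end{definition}
If $s$ points can be handled in time $C(s)$, with $C(s)/s$ nondecreasing, one may take $t_i=C(n)/n$. For the Gaussian kernel in fixed dimension, the fast Gauss transform gives $t_i$ polylogarithmic in $n$ and in the inverse accuracy \cite{fgt,alman}. Approximate routines of this kind are treated in Section \ref{sec:inexact}. For $K=XX^T$, multiplying by the rows in $S$ and by their transpose gives $t_i=\Oh(\nnz(x_i))$, where $x_i\neq0$ is the $i$th row.

\section{Description of the algorithm}
We first replace $(K,\beta)$ by $(K+\frac{\beta}{2n}I,\ \beta-\frac{\beta}{2n})$. This leaves Eq.~\ref{eq:krr} unchanged and multiplies $I+K/\beta$ by a scalar between $1$ and $2$. Hence we may assume
\begin{equation}
\label{eq:floor}
K\ge\frac{\beta}{2n}I.
\end{equation}
The trace of $K$ is found by $n$ products of size one. Let $L$ be the least integer with $L\ge3$ and $4^L\beta\ge\tr K$. For $0\le\ell\le L$, put
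\[
\mu_\ell=4^\ell\beta,\qquad A_\ell=K+\mu_\ell I.
\]
The remaining parameters are
\begin{gather*}
\eta=1/L,\qquad \gamma=e^{-6}\eta,\qquad \theta=e^{-2\eta},\qquad \omega=4e^{-3\eta},\qquad
R=\lceil\log_2(6nL2^L/\delta)\rceil,\\
\zeta=\frac{\eta^2\gamma}{192R^3},\qquad q=\lceil32R/\zeta^2\rceil,\qquad
m=\lceil\gamma^{-1}\ln(2^{L+2}n/\eps)\rceil.
\end{gather*}
Each of $L$, $R$, $1/\zeta$, $q$ and $m$ is $\tO(1)$.

Level $\ell<L$ has a nonnegative diagonal weight matrix $W_\ell$, chosen so that
\begin{equation}
\label{eq:sample}
e^{-\eta}A_\ell\le H_\ell\le e^{\eta}A_\ell,\qquad\text{where } H_\ell=FW_\ell F+\mu_\ell I.
\end{equation}
The anchor set $S_\ell$ consists of the points with a nonzero weight at some level $j\ge\ell$. Thus $S_0\supseteq\cdots\supseteq S_L=\emptyset$. Approximate inverses of the matrices $A_\ell$ are defined by
\begin{equation}
\label{eq:newton}
Z_L=\frac{1}{2\mu_L}I,\qquad Z_\ell=\omega\,(Z_{\ell+1}-\theta Z_{\ell+1}H_\ell Z_{\ell+1}).
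\end{equation}

These matrices have the form $Z_\ell=c_\ell I-FB_\ell F$, with $B_\ell$ symmetric and zero outside $S_\ell\times S_\ell$. This holds at level $L$, with $c_L=1/(2\mu_L)$ and $B_L=0$. For the inductive step, abbreviate $Z_{\ell+1},c_{\ell+1},B_{\ell+1},\mu_\ell$ by $Z,c,B,\mu$. Then
\[
ZF=F(cI-BK),\qquad Z^2=c^2I-F(2cB-BKB)F,
\]
and substitution into Eq.~\ref{eq:newton} gives
\begin{equation}
\label{eq:core}
\begin{split}
c_\ell&=\omega c(1-\theta\mu c),\\
B_\ell&=\omega(1-2\theta\mu c)B+\omega\theta\big[\mu BKB+(cI-BK)W_\ell(cI-KB)\big].
\end{split}
\end{equation}
The matrix $F$ has disappeared, and only entries of $K$ indexed by $S_\ell$ are used. Algorithm \ref{alg:apply} evaluates Eq.~\ref{eq:core} with two products and two recursive calls. Vectors are restricted or padded with zeros as needed.

\begin{algorithm}[H]
\caption{\textsf{ApplyLevel}: Multiplies by $B_\ell$}
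\label{alg:apply}
\begin{algorithmic}[1]
\REQUIRE A level $\ell$ and a vector $v$ on $S=S_\ell$
\ENSURE $B_\ell v$
\State If $S$ is empty, return $0$
\State $p\leftarrow$ \textsf{ApplyLevel}$(\ell+1,v)$
\State $u\leftarrow K_{SS}\,p$
\State $r\leftarrow W_\ell(c_{\ell+1}v-u)$
\State $z\leftarrow$ \textsf{ApplyLevel}$(\ell+1,\ \mu_\ell u-K_{SS}\,r)$
\State return $\omega(1-2\theta\mu_\ell c_{\ell+1})p+\omega\theta(c_{\ell+1}r+z)$
\end{algorithmic}
\end{algorithm}

The solver has two stages:
\begin{itemize}
\item The setup builds the levels from $L-1$ down to $0$. The weights of level $\ell$ are chosen by Algorithm \ref{alg:thin}, using the matrix $P=FZ_{\ell+1}F=c_{\ell+1}K-KB_{\ell+1}K$. Its diagonal approximates the leverage scores, and applying it takes two full products and one call to Algorithm \ref{alg:apply}.
\item The iteration solves Eq.~\ref{eq:krr} with the preconditioner $c_0I-B_0K$.
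\end{itemize}
Most leverage scores are too small to be estimated with a few random probes. Algorithm \ref{alg:thin} therefore only tests whether a weighted score is large. A point that fails the test is either discarded or has its weight doubled, and it is tested again if it survives.

\begin{algorithm}[H]
\caption{\textsf{ThinAnchors}: Chooses the weights of one level}
\label{alg:thin}
\begin{algorithmic}[1]
\REQUIRE A routine that applies $P$
\ENSURE $W=\operatorname{diag}(w)$
\State $w\leftarrow(1,\ldots,1)$, \ $U\leftarrow\{1,\ldots,n\}$ \# $U$ holds the undecided points
\For{$R$ rounds}
\State Draw independent uniform sign vectors $g^1,\ldots,g^q$
\State $h_i\leftarrow\frac1q\sum_{r=1}^qg^r_i\,(W^{1/2}PW^{1/2}g^r)_i$ for all $i$
\State Remove from $U$ every $i$ with $h_i\ge2\zeta$ \# these keep their weights
\State For each $i\in U$ toss a fair coin: either double $w_i$, or set $w_i\leftarrow0$ and remove $i$ from $U$
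\EndFor
\State return $W$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsf{NestedKRR}: Solves Eq.~\ref{eq:krr}}
\label{alg:solve}
\begin{algorithmic}[1]
\REQUIRE A summation routine for $K$, and $\beta,y,\eps,\delta$
\ENSURE An approximation $\hat\alpha$ of $\alpha$
\For{$\ell=L-1,\ldots,0$}
\State $W_\ell\leftarrow$ \textsf{ThinAnchors}$(c_{\ell+1}K-KB_{\ell+1}K)$
\State Form $S_\ell$, and compute $c_\ell$ by Eq.~\ref{eq:core}
\EndFor
\State $\hat\alpha\leftarrow0$
\State Repeat $m$ times: $\hat\alpha\leftarrow\hat\alpha+(c_0I-B_0K)(y-A_0\hat\alpha)$
\State return $\hat\alpha$
\end{algorithmic}
\end{algorithm}

\begin{rem}
\label{rem:memory}
The weights and the recursion stack occupy $\Oh(nL)$ numbers, apart from the workspace of the summation routine. Order the points so that each $S_\ell$ is an initial segment. The vector operations in a call at level $\ell$ then cost $\Oh(|S_\ell|)$, so the running time is proportional to the total cost of the products.
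\end{rem}

\section{Theoretical Analysis}
Theorem \ref{th:cond} bounds the spectrum of the preconditioned matrix, and Theorem \ref{th:main} gives the accuracy and the cost. The first lemma shows that passing from one level to the next loses only a factor $1-\Oh(1/L)$.

\begin{lemma}
\label{lem:step}
Suppose that Eq.~\ref{eq:sample} holds and that $\sigma A_{\ell+1}^{-1}\le Z_{\ell+1}\le A_{\ell+1}^{-1}$, with $0<\sigma\le\eta$. Then
\[
\sigma e^{-6\eta}A_\ell^{-1}\le Z_\ell\le A_\ell^{-1}.
\]
\end{lemma}
\begin{proof}
Put $Y=\theta H_\ell^{1/2}Z_{\ell+1}H_\ell^{1/2}$. Since $A_\ell\le A_{\ell+1}\le4A_\ell$, the eigenvalues of $Y$ lie in $[\frac\sigma4e^{-3\eta},e^{-\eta}]$. Eq.~\ref{eq:newton} reads
\[
H_\ell^{1/2}Z_\ell H_\ell^{1/2}=e^{-\eta}\cdot4Y(I-Y).
\]
The function $4x(1-x)$ is concave and at most $1$. At the left endpoint it is at least $\sigma e^{-3\eta}(1-\eta/4)\ge\sigma e^{-4\eta}$. At the right endpoint it is at least $4\eta e^{-2\eta}\ge\sigma$, since $\eta\le1/3$. Hence
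\[
\sigma e^{-5\eta}H_\ell^{-1}\le Z_\ell\le e^{-\eta}H_\ell^{-1},
\]
and a second use of Eq.~\ref{eq:sample} gives the claim.
\end{proof}

\begin{lemma}
\label{lem:thin}
The weights returned by Algorithm \ref{alg:thin} always satisfy $\E w_i=1$. If $\gamma A_{\ell+1}^{-1}\le Z_{\ell+1}\le A_{\ell+1}^{-1}$, then with probability at least $1-6n2^{-R}$ they satisfy Eq.~\ref{eq:sample} and
\begin{equation}
\label{eq:heavy}
w_i\,\tau_i(\mu_\ell)\ge\zeta\quad\text{whenever }w_i\ne0.
\end{equation}
\end{lemma}
\begin{proof}
In each round, $w_i$ is either unchanged or multiplied by one plus a fresh uniform sign. This gives $\E w_i=1$.

Write $A=A_\ell$, $\tau_i=\tau_i(\mu_\ell)$, and let $\phi_i$ be the $i$th column of $A^{-1/2}F$. Then $\Vert\phi_i\Vert^2=\tau_i$ and $\sum_i\phi_i\phi_i^T\le I$. The hypothesis gives $\frac\gamma4A^{-1}\le Z_{\ell+1}\le A^{-1}$, so
\begin{equation}
\label{eq:scores}
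\gamma\tau_i/4\le P_{ii}\le\tau_i.
\end{equation}
Call a round good if $|h_i-w_iP_{ii}|\le\zeta$ for all $i$, and its coin tosses change $\sum_iw_i\phi_i\phi_i^T$ by at most $\eta/(2R)$ in norm.

Condition on the earlier rounds, and suppose that they were good. Then $\sum_iw_i\phi_i\phi_i^T\le2I$. The matrix $M=W^{1/2}PW^{1/2}$ satisfies $0\le M\le W^{1/2}FA^{-1}FW^{1/2}$, and the last matrix has the same norm as $\sum_iw_i\phi_i\phi_i^T$. Thus $\Vert M\Vert\le2$. For fixed $i$,
\[
h_i-w_iP_{ii}=\frac1q\sum_{r=1}^q\sum_{j\ne i}g_i^rg_j^rM_{ij}
\]
is a combination of independent signs whose squared coefficients sum to at most $4/q$. By Hoeffding's inequality, its absolute value exceeds $\zeta/2$ with probability at most $2e^{-q\zeta^2/32}\le2e^{-R}$.

Now suppose that all the estimates are within $\zeta$. Every point whose coin is tossed has $w_iP_{ii}\le3\zeta$, and so $w_i\tau_i\le12\zeta/\gamma$ by Eq.~\ref{eq:scores}. The change in the round is a sum of the matrices $X_i=w_i\phi_i\phi_i^T$ over these points, with independent signs. Since $X_i^2=w_i\tau_iX_i$, we have $\Vert\sum X_i^2\Vert\le24\zeta/\gamma$. By Lemma \ref{lem:tropp}, the change exceeds $\eta/(2R)$ with probability at most
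\[
2n\exp\Big(-\frac{\eta^2\gamma}{192R^2\zeta}\Big)=2ne^{-R}.
\]

A point remains undecided after $R$ rounds with probability at most $2^{-R}$. Therefore all rounds are good and $U$ ends empty, except with probability $4nRe^{-R}+n2^{-R}\le6n2^{-R}$. In that case, summing the changes gives $\Vert A^{-1/2}(H_\ell-A)A^{-1/2}\Vert\le\eta/2$, which implies Eq.~\ref{eq:sample}. A point with nonzero final weight left $U$ with $h_i\ge2\zeta$, so $w_i\tau_i\ge w_iP_{ii}\ge\zeta$.
\end{proof}

\begin{theorem}
\label{th:cond}
With probability at least $1-\delta2^{-L}$, every level $\ell<L$ satisfies Eqs.~\ref{eq:sample} and \ref{eq:heavy}, and
\begin{equation}
\label{eq:invariant}
\gamma A_\ell^{-1}\le Z_\ell\le A_\ell^{-1}.
\end{equation}
In this event the eigenvalues of $(c_0I-B_0K)(K+\beta I)$ lie in $[e^{-6}/L,\,1]$.
\end{theorem}
\begin{proof}
Since $\mu_LI\le A_L\le2\mu_LI$, we have $\eta A_L^{-1}\le Z_L\le A_L^{-1}$. Apply Lemmas \ref{lem:thin} and \ref{lem:step} alternately. At level $\ell$ the lower constant is $\eta e^{-6\eta(L-\ell)}\ge\gamma$, so the hypothesis of Lemma \ref{lem:thin} persists. The total failure probability is at most $6nL2^{-R}\le\delta2^{-L}$. Finally, $(c_0I-B_0K)A_0=F^{-1}(Z_0A_0)F$.
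\end{proof}

\subsection{Convergence Rate and Running Time}
\begin{theorem}
\label{th:main}
Let $K$ be any positive semidefinite matrix with a summation routine, and let $\beta>0$. With probability at least $1-\delta$, Algorithm \ref{alg:solve} returns $\hat\alpha$ with
\[
\Vert\hat\alpha-\alpha\Vert_{K+\beta I}\le\eps\Vert\alpha\Vert_{K+\beta I}.
\]
For every $i$, the expected number of products in which point $i$ takes part is $\tO(\rho_i)$. The expected running time is
\[
\tO\Big(\sum_{i=1}^nt_i\,\big[(I+K/\beta)^{1/2}\big]_{ii}\Big),
\]
and the memory, apart from that of the routine, is $\tO(n)$.
\end{theorem}
\begin{proof}
Let $\mathcal{G}$ be the event of Theorem \ref{th:cond}, and let $e=\alpha-\hat\alpha$. We have $F(c_0I-B_0K)=Z_0F$, and $F$ commutes with $A_0$. One iteration therefore replaces $Fe$ by $(I-Z_0A_0)Fe$. On $\mathcal{G}$, this multiplies $\Vert Fe\Vert_{A_0}$ by at most $1-\gamma$. By Eq.~\ref{eq:floor}, $\Vert F\Vert\Vert F^{-1}\Vert\le2^L\sqrt{2n}$. After $m$ iterations,
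\[
\Vert e\Vert_{A_0}\le2^L\sqrt{2n}\,(1-\gamma)^m\Vert\alpha\Vert_{A_0}\le\frac\eps2\Vert\alpha\Vert_{A_0}.
\]

A call to Algorithm \ref{alg:apply}, started at any level, makes at most $2^{\ell+1}$ products on $S_\ell$. So point $i$ takes part in at most
\[
\chi_i=\sum_{\ell<L}2^{\ell+1}\mathbf{1}[i\in S_\ell]\le4\sum_{\ell<L}2^\ell\,\mathbf{1}[(W_\ell)_{ii}\ne0]
\]
of them. By Eq.~\ref{eq:heavy}, $\E(W_\ell)_{ii}=1$ and Markov's inequality,
\begin{equation}
\label{eq:member}
\Pr\big(\mathcal{G}\text{ and }(W_\ell)_{ii}\ne0\big)\le\tau_i(\mu_\ell)/\zeta.
\end{equation}
For every $x\ge0$,
\[
\sum_{\ell\ge0}\frac{2^\ell x^2}{x^2+4^\ell}\le\sum_{\ell\ge0}\min(2^\ell,x^22^{-\ell})\le4x.
\]
Applying this to the eigenvalues of $(K/\beta)^{1/2}$ and taking the $i$th diagonal entry gives
\[
\sum_\ell2^\ell\tau_i(\mu_\ell)\le4[(K/\beta)^{1/2}]_{ii}\le4\rho_i.
\]
Outside $\mathcal{G}$ we use $\chi_i\le2^{L+1}$. Together these bounds give $\E\chi_i\le16\rho_i/\zeta+2\delta$.

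The whole algorithm starts Algorithm \ref{alg:apply} exactly $LRq+m=\tO(1)$ times, and makes two full products for each start. Since $\rho_i\ge1$, the bound on the number of products follows. Remark \ref{rem:memory} gives the time and the memory.
\end{proof}

\begin{rem}
Jensen's inequality gives $\rho_i\le\sqrt{1+K_{ii}/\beta}\le\sqrt{1+\lambda_1/\beta}$. Also $\sqrt{1+x}-1\le\sqrt x\sqrt{x/(1+x)}$, so the Cauchy--Schwarz inequality gives $\rho_i\le1+\sqrt{\tau_i(\beta)K_{ii}/\beta}$. Up to logarithms, the theorem thus recovers the rates of coordinate descent, of CG and of \cite{agarwal}, point by point.
\end{rem}

\subsection{Approximate Summation}
\label{sec:inexact}
\begin{lemma}
There is an absolute constant $C$ such that Theorem \ref{th:main} remains true if each product $K_{SS}v$ is returned with an arbitrary error of norm at most $\Delta\Vert v\Vert$, where $\Delta=\beta\exp(-C\ln^2N)$.
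\end{lemma}
\begin{proof}
Scale so that $\beta=1$. An upper bound on $\tr K$ within a constant factor suffices for choosing $L$. The matrices $Z_\ell$ and $B_\ell$ are defined by the exact $K$ and the chosen weights, so the errors affect only their evaluation.

By Eq.~\ref{eq:core} and induction, $0<\mu_\ell c_\ell\le1$. At a level satisfying Eq.~\ref{eq:invariant} we have $0\le Z_\ell\le I$. Hence $\Vert FB_\ell F\Vert\le1$, and $\Vert B_\ell\Vert\le2n$ by Eq.~\ref{eq:floor}. The quantities $\Vert K\Vert$, $\mu_\ell$ and $\Vert W_\ell\Vert\le2^R$ are all $N^{\Oh(1)}$. One level of Algorithm \ref{alg:apply} consists of a bounded number of additions and applications of these maps. Its error per unit input is therefore at most $N^{\Oh(1)}$ times the larger of $\Delta$ and the error of the next level, provided both are at most $1$. So $B_\ell v$ is computed with error at most $N^{\Oh(L)}\Delta\Vert v\Vert\le N^{-C'}\Vert v\Vert$, where $C'$ grows without bound with $C$.

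For large $C'$, each estimate $h_i$ moves by less than $\zeta/2$, and the proof of Lemma \ref{lem:thin} leaves this much room. Theorem \ref{th:cond} and the cost bound follow as before. Each iteration adds at most $N^{\Oh(1)-C'}(\Vert y\Vert+\Vert\hat\alpha\Vert)$ to $\Vert Fe\Vert_{A_0}$. Both $\Vert y\Vert$ and $\Vert\hat\alpha\Vert$ are at most $N^{\Oh(1)}(\Vert F\alpha\Vert_{A_0}+\Vert Fe\Vert_{A_0})$. The exact step is a contraction, so the $m$ steps add less than $\frac\eps2\Vert\alpha\Vert_{A_0}$ to the final error when $C'$ is large.
\end{proof}

\subsection{Determining the Cost from the Dataset}
For every $\beta$, the sum $\sum_i\rho_i$ is within a factor of two of $n+\tr K^{1/2}/\sqrt\beta$. We now show that $\tr K^{1/2}$ can be estimated in time nearly linear in $T$, whatever the spectrum. The idea is to add a ridge that hardly changes this trace but makes every solve cheap. Points of different cost need different ridges. Products are exact in this subsection.

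For a positive semidefinite $G$, let
\[
\Phi_G(k)=\sum_{j\le k}\sqrt{\lambda_j(G)}.
\]
Discard the points with $K_{ii}=0$, whose rows are zero. Divide the others into $J\le1+\log_2T$ nonempty classes $I_1,\ldots,I_J$, so that the costs in a class differ by a factor of at most two. Put $\nu_a=\tr\big((K_{I_aI_a})^{1/2}\big)$.

\begin{definition}
Let $\Gamma\ge1$. A diagonal matrix $D$ is $\Gamma$-admissible if on each class $I_a$ it equals a constant $d_a^2$ with $d_a\ge\nu_a/(\Gamma|I_a|)$.
\end{definition}

\begin{lemma}
\label{lem:diag}
If $D$ is $\Gamma$-admissible, a system with matrix $K+D$ can be solved to relative error $\eps$ in the norm $\Vert\cdot\Vert_{K+D}$, with probability $1-\delta$, in expected time $\Gamma T\cdot\poly(\log(n\Gamma/\eps\delta))$.
\end{lemma}
\begin{proof}
Apply Theorem \ref{th:main} with ridge $1$ to $K'=D^{-1/2}KD^{-1/2}$. Every symmetric $M$ satisfies $(M_{SS})^2\le(M^2)_{SS}$. Taking $M=(K')^{1/2}$ and $S=I_a$ gives
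\[
\sum_{i\in I_a}[(K')^{1/2}]_{ii}\le\tr\big((K'_{I_aI_a})^{1/2}\big)=\nu_a/d_a\le\Gamma|I_a|.
\]
The numbers $\rho_i$ of the scaled problem thus average at most $1+\Gamma$ on each class, and $\sum_it_i\rho_i\le2(1+\Gamma)T$. The logarithmic factor is as stated because $\tr K'\le\sum_a(\nu_a/d_a)^2\le\Gamma^2n^2$.
\end{proof}

\begin{lemma}
\label{lem:hist}
Let $D$ be $\Gamma$-admissible and $G=K+D$. In expected time $\Gamma T\cdot\poly(1/\eps,\log(n\Gamma/\delta))$ one can compute a concave nondecreasing sequence $\hat\Phi(0)=0,\hat\Phi(1),\ldots,\hat\Phi(n)$ such that, with probability $1-\delta$, $|\hat\Phi(k)-\Phi_G(k)|\le\eps\Phi_G(k)$ for all $k$.
\end{lemma}
\begin{proof}
Scale so that $\tr G=1$, and let $\mathcal{N}(s)$ count the eigenvalues of $G^{1/2}$ above $s$. Then
\[
\Phi_G(k)=\int_0^1\min(k,\mathcal{N}(s))\,ds,\qquad \Phi_G(k)\ge1/n\quad(k\ge1).
\]
Let $\xi$ be a small constant multiple of $\eps$. Put $s_r=e^{-r\xi}$, and let $r_*$ be the first index with $s_{r_*}\le\xi/n^2$.

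For $r<r_*$, consider $Y_r=I-s_r^2(G+s_r^2I)^{-1}$. An eigenvalue $\sigma$ of $G^{1/2}$ gives the eigenvalue $\sigma^2/(\sigma^2+s_r^2)$ of $Y_r$. This is at least $\frac12+\frac\xi4$ if $\sigma\ge e^\xi s_r$, and at most $\frac12-\frac\xi4$ if $\sigma\le e^{-\xi}s_r$. Let
\[
f(x)=\sum_{j>b/2}\binom bjx^j(1-x)^{b-j},\qquad b=\lceil8\xi^{-2}\ln(n^2/\xi)\rceil.
\]
The polynomial $f$ is a binomial tail probability, so it maps $[0,1]$ into itself. By Hoeffding's inequality it is within $\xi/n^2$ of $1$ and of $0$, respectively, on those two ranges. Therefore
\begin{equation}
\label{eq:count}
\mathcal{N}(e^\xi s_r)-\xi/n\le\tr f(Y_r)\le\mathcal{N}(e^{-\xi}s_r)+\xi/n.
\end{equation}

For a uniform sign vector $g$, the number $g^Tf(Y_r)g$ has mean $\tr f(Y_r)$ and variance at most $2(\tr f(Y_r))^2$. We evaluate it by Horner's rule. The matrix $D+s_r^2I$ is $\Gamma$-admissible, and Lemma \ref{lem:diag} with accuracy $\eps'$ computes $Y_rv$ with error at most $\eps'\Vert v\Vert$. The coefficients of $f$ have absolute sum at most $3^b$, and $\Vert Y_r\Vert\le1$. For $\eps'\le1/b$, the error in $g^Tf(Y_r)g$ is thus at most $2b3^b\eps'n$. This is below $\xi/n$ for some $\eps'$ with $\log(1/\eps')=\Oh(b)$.

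Take the median of $\Oh(\log(r_*/\delta))$ averages of $\Oh(\xi^{-2})$ samples, and replace it by zero if it is negative. Divide a failure probability of $\delta/2$ among all the solves. With probability $1-\delta$ this gives numbers $\hat n_r\ge0$ with $|\hat n_r-\tr f(Y_r)|\le\xi\tr f(Y_r)+\xi/n$ for all $r<r_*$. Define
\[
\hat\Phi(k)=\sum_{r<r_*}(s_r-s_{r+1})\min(k,\hat n_r),
\]
which is concave and nondecreasing in $k$. For $s_{r+1}\le s\le s_r$, Eq.~\ref{eq:count} gives
\[
(1-\xi)\mathcal{N}(e^{2\xi}s)-2\xi/n\le\hat n_r\le(1+\xi)\mathcal{N}(e^{-\xi}s)+3\xi/n.
\]
Take minima with $k$ and integrate. The omitted interval $[0,s_{r_*}]$ contributes at most $\xi/n$, so
\[
(1-\xi)e^{-2\xi}\Phi_G(k)-3\xi/n\le\hat\Phi(k)\le(1+\xi)e^{\xi}\Phi_G(k)+3\xi/n.
\]
The relative error is $\Oh(\xi)$, and the number of solves is $\poly(1/\eps,\log(n/\delta))$.
\end{proof}

\begin{theorem}
\label{th:spectrum}
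Let $K$ be any positive semidefinite matrix with a summation routine. In time $T\cdot\poly(1/\eps,\log T)$ one can compute $\hat\sigma_1\ge\cdots\ge\hat\sigma_n\ge0$ such that, with probability at least $0.9$,
\[
(1-\eps)\sum_{j\le k}\sqrt{\lambda_j}\le\sum_{j\le k}\hat\sigma_j\le(1+\eps)\sum_{j\le k}\sqrt{\lambda_j}\qquad\text{for all }k.
\]
\end{theorem}
\begin{proof}
We first find $u_a\in[\nu_a,4\nu_a]$ for each class. Start from $u=(|I_a|\tr K_{I_aI_a})^{1/2}$, which lies between $\nu_a$ and $|I_a|^{1/2}\nu_a$. Whenever $u\ge\nu_a$, the ridge $(u/(8|I_a|))^2I$ is $8$-admissible for $K_{I_aI_a}$. Adding it raises the trace of the square root by at most $u/8$. Apply Lemma \ref{lem:hist} to this class with accuracy $1/3$, and put $u'=\frac32\hat\Phi(|I_a|)$. Then
\[
\nu_a\le u'\le2\nu_a+u/4.
\]
Repeating the replacement $u\leftarrow u'$ for $\lceil\log_2|I_a|\rceil$ steps gives the required $u_a$.

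Next let $\xi=\eps/3$ and $d_a=\xi u_a/(4J|I_a|)$. The resulting $D$ is $(4J/\xi)$-admissible. The number $\Phi_{K+D}(k)$ is the sum of the $k$ largest singular values of $[\,F\ \ D^{1/2}\,]$. This sum is a norm, so
\[
\Phi_K(k)\le\Phi_{K+D}(k)\le\Phi_K(k)+\sum_a\min(k,|I_a|)\,d_a.
\]
Here $d_a\le(\xi/J)\,\nu_a/|I_a|$, and $\nu_a/|I_a|$ is the mean eigenvalue of $(K_{I_aI_a})^{1/2}$. With $k'=\min(k,|I_a|)$, eigenvalue interlacing gives
\[
k'\,\nu_a/|I_a|\le\Phi_{K_{I_aI_a}}(k')\le\Phi_K(k).
\]
Hence $\Phi_{K+D}(k)\le(1+\xi)\Phi_K(k)$. Apply Lemma \ref{lem:hist} with accuracy $\xi$, and return $\hat\sigma_k=\hat\Phi(k)-\hat\Phi(k-1)$, followed by a zero for each discarded point.

Lemma \ref{lem:hist} is used $\Oh(J\log n)+1$ times. Choose its failure probabilities to sum to $0.05$. Until a failure occurs, every ridge used is admissible, so the expected time up to that point is within the stated bound. Stop the computation at twenty times that bound. By Markov's inequality this adds at most $0.05$ to the failure probability.
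\end{proof}

\section{Applications}
This section specializes the theorems to several kinds of data. All comparisons are between proved upper bounds, and no experiments are reported.

\subsection{Kernels with Linear-Time Summation}
\begin{corollary}
\label{cor:linear}
If $t_i=\tO(1)$, Eq.~\ref{eq:krr} is solved in expected time $\tO(\sum_j\sqrt{1+\lambda_j/\beta})$. This is $\tO(n)$ whenever $\lambda_j=\Oh(\beta n^2/j^2)$ uniformly in $j$. In particular, it is $\tO(n)$ in each of the following cases:
\begin{enumerate}
\item $K_{ii}\le1$ and $\beta$ is bounded below by a positive constant;
\item $\lambda_j=\Oh(n/j^2)$ and $\beta\ge1/n$;
\item $\lambda_j=\Oh(n/j^p)$ with $1\le p\le2$, and $\beta\ge n^{1-p}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Use Theorem \ref{th:main} and $\sum_j n/j\le n(1+\ln n)$. In the third case $\lambda_j/\beta=\Oh((n/j)^p)$. The other two cases are $p=1$ and $p=2$, since $K_{ii}\le1$ implies $\lambda_j\le n/j$.
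\end{proof}

A positive definite system $M\alpha=y$ without a ridge is covered by taking $K=M-\beta I$, for any known $0<\beta\le\lambda_n(M)$. Table \ref{tab:compare} compares the bounds on an example whose effective dimension is of order $n$. The Nystr\"om method is credited there with the ideal condition number $1+\lambda_{l+1}/\beta$, and the sampling methods with unit cost per visit.

\begin{table}[H]
\centering
\begin{tabular}{lll}
\toprule
Method & Bound, up to logarithms & Value\\
\midrule
Recursive sketching \cite{ds} & $n^2$ & $n^2$\\
One Nystr\"om level \cite{shabat} & $\min_l\ nl^2+n\sqrt{1+\lambda_{l+1}/\beta}$ & $n^{5/3}$\\
CG, treating $l$ eigenvalues as outliers & $\min_l\ nl+n\sqrt{1+\lambda_{l+1}/\beta}$ & $n^{3/2}$\\
Coordinate descent \cite{allenzhu,nesterov} & $\sum_i\sqrt{1+K_{ii}/\beta}$ & $n^{3/2}$\\
Leverage score acceleration \cite{agarwal} & $n+\sum_i\sqrt{\tau_i(\beta)K_{ii}/\beta}$ & $n^{3/2}$\\
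Algorithm \ref{alg:solve} & $\sum_j\sqrt{1+\lambda_j/\beta}$ & $n$\\
\bottomrule
\end{tabular}
\caption{Costs for $K_{ii}\asymp1$, $\lambda_j\asymp n/j^2$ and $\beta=1/n$, with linear-time summation}
\label{tab:compare}
\end{table}

\begin{rem}
If $k=1+d_{\rm eff}(\beta)$ is small and $\beta$ is tiny, it is better to use $Z_\ell=e^{-\eta}H_\ell^{-1}$ in place of Eq.~\ref{eq:newton}. By the Woodbury identity, $c_\ell=e^{-\eta}/\mu_\ell$ and $B_\ell=c_\ell(K_{SS}+\mu_\ell(W_\ell)_{SS}^{-1})^{-1}$, where $S$ is the support of $W_\ell$. Eq.~\ref{eq:invariant} then follows directly from Eq.~\ref{eq:sample}. By Eq.~\ref{eq:member} and Markov's inequality, all the supports have size $\tO(k)$ with probability $0.9$ when $\delta$ is small. The time is then $\tO(n+k^3)$, with no term of the form $nk^2$.
\end{rem}

\subsection{Kernels with Slower Summation}
When the cost of a product is superlinear, the small anchor sets are relatively cheaper, and a weaker average of the spectrum suffices.
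\begin{corollary}
Suppose that a product on $s$ points takes $\Oh(s^p)$ operations, with $1\le p\le2$. Then, with probability at least $0.9$, Eq.~\ref{eq:krr} is solved in time
\[
\tO\Big(\Big(\sum_j(1+\lambda_j/\beta)^{1/(2p)}\Big)^{p}\Big).
\]
\end{corollary}
\begin{proof}
Take $\delta=0.05$. By Eq.~\ref{eq:member}, $\E[|S_\ell|\mathbf{1}_{\mathcal{G}}]\le L\,d_{\rm eff}(\mu_\ell)/\zeta$. So, with probability at least $0.9$, the event $\mathcal{G}$ holds and $|S_\ell|\le20L^2d_{\rm eff}(\mu_\ell)/\zeta$ for all $\ell$. Since $x/(1+x)\le x^{1/(2p)}$,
\[
2^\ell d_{\rm eff}(\mu_\ell)^p\le\Big(\sum_j(\lambda_j/\beta)^{1/(2p)}\Big)^p.
\]
The running time is $\tO(n^p+\sum_\ell2^\ell|S_\ell|^p)$, which gives the claim.
\end{proof}
The case $p=2$ needs only the entries of $K$, and it has exponent $1/4$ on the eigenvalues. In \cite{ds} that exponent is reached with a subpolynomial loss. Here the loss is polylogarithmic and the working memory is $\tO(n)$. The bound of \cite{ds} also allows some leading eigenvalues to be left out of the average, at the cost of a dense inversion.

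\subsection{Sparse Datasets}
Let $X\in\mathbb{R}^{n\times d}$ have no zero rows or columns, and take $K=XX^T$, so that $T=\Oh(\nnz(X))$.
\begin{corollary}
If each row of $X$ has at most $s$ nonzero entries, then $\Vert Xu-y\Vert^2+\beta\Vert u\Vert^2$ can be minimized within a factor $1+\eps$, with probability $1-\delta$, in expected time
\[
\tO\big(\nnz(X)+s\Vert X\Vert_*/\sqrt\beta\big).
\]
\end{corollary}
\begin{proof}
The minimizer is $X^T\alpha$, and the minimum is $\beta\Vert\alpha\Vert_{K+\beta I}^2$. The objective at $X^T\hat\alpha$ exceeds it by $e^TK(K+\beta I)e\le\lambda_1\Vert e\Vert^2_{K+\beta I}$. So it suffices to apply Theorem \ref{th:main} with accuracy $\eps/(1+\tr K/\beta)$. The cost follows from $\sum_i(\rho_i-1)\le\Vert X\Vert_*/\sqrt\beta$.
\end{proof}

\begin{corollary}
\label{cor:norms}
For any real matrix $X$, one can compute a diagonal matrix $\hat\Sigma$ of the same shape in time $\nnz(X)\cdot\poly(1/\eps,\log\nnz(X))$ with the following property. With probability at least $0.9$, every unitarily invariant norm of $\hat\Sigma$ is within a factor $1\pm\eps$ of the same norm of $X$. This includes the nuclear norm, all Ky Fan norms, and all Schatten $p$-norms with $p\ge1$.
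\end{corollary}
\begin{proof}
Place the first $\min(n,d)$ numbers from Theorem \ref{th:spectrum} on the diagonal. By Fan's dominance theorem \cite[Theorem IV.2.2]{bhatia}, an inequality between all the partial sums of the singular values of two matrices implies the same inequality for every unitarily invariant norm.
\end{proof}

\section{Conclusions}
A routine that multiplies by submatrices of a kernel matrix is enough to select the anchors, apply the preconditioner and solve the ridge system. The resulting cost is governed by the trace of $(I+K/\beta)^{1/2}$, with no assumption on the kernel, the geometry of the points or the numerical rank. It can be estimated in advance in nearly linear time, and the same estimate gives all unitarily invariant norms of a sparse matrix.

The powers of the logarithm in the analysis are large and have not been optimized, so the stated parameters are not meant for implementation. The analysis allows errors in the products but treats the other arithmetic as exact. The cost also grows like $\beta^{-1/2}$, so methods that exploit the geometry of a particular kernel may be preferable when the ridge is very small.

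\end{document}
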